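# NON-ITERATIVE DYNAMIC PROGRAMMING – LOWER BOUNDS FOR MONOTONE RECURSIONS ON NORMALIZED SCORES

Claude

*Autonomous unpublished manuscript*

## Abstract

One run of Dynamic Programming (DP) finds a cheapest path in an acyclic graph. When the cost of a path is divided by its duration, Silaghi and Berinde repeat the run until convergence, on the premise that a single exact run would be too expensive. We prove this premise for all *monotone recursions*: fixed tables in which each entry is an arbitrary nondecreasing function of at most two costs or earlier entries.

For every acyclic graph with $m$ arcs and $K\ge2$ source–sink paths, and almost every choice of positive arc durations, such a table needs at least $K/m^2$ entries to compute the least ratio exactly. Up to a polynomial factor it is no better than listing all paths, whereas the iteration is known to take polynomially many operations. An exponential gap also holds for explicit integer durations. For the original problem, with $N$ observations of unit duration and a left-to-right Hidden Markov Model with $L$ states and no skips, the smallest exact table has $\Theta(LN^2)$ entries when $L\ge3$ and $N\ge2L$. The method also shows that exact monotone recursions for the assignment and asymmetric travelling salesman problems of order $n$ need $2^n/\mathrm{poly}(n)$ entries.

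## 1 Introduction

Dynamic Programming [2] computes the optimal value of a problem from the optimal values of subproblems. Since the work of Mitten [13] and of Karp and Held [11], its principle of optimality has been understood as a monotonicity condition: improving the parts cannot worsen the whole. We impose only this condition on the operations of a DP run.

**Definition 1 (Monotone Recursion)** *Let $D\subseteq\mathbb R^E$ be a set of cost vectors. A monotone recursion on $D$ is a finite sequence of functions $D\to\mathbb R$, called cells. It begins with the inputs $c\mapsto c_e$, $e\in E$. Each further cell $g$ has at most two earlier cells as its arguments, and for all $c,c'\in D$,*

$$u(c)\le u(c')\ \text{ for every argument } u \text{ of } g\quad\Longrightarrow\quad g(c)\le g(c').\tag{1}$$

*The number of further cells is the size, and the last of them is the output.*

This allows minima, maxima, sums, division by positive constants, products of positive numbers, $\log(e^u+e^v)$, rounding and threshold tests. The operations may differ from cell to cell, and need not be continuous or computable. These are the monotone real circuits of [14, 5], used here with real inputs and a real output.

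For example, consider a journey in $N$ stages, with two roads available at each stage. The travel times are fixed and the tolls are the input. A recursion of size $2N-1$ gives the least total toll. The least toll *per hour* is harder, because the best choice at one stage depends on all the others.

Silaghi and Berinde [18] met this difficulty when matching a Hidden Markov Model (HMM) with $L$ states to the best segment of $N$ observations, with the score divided by the segment length. For a left-to-right model, the direct solution fills one table for every starting point and takes about $LN^2/2$ steps [17]. Their Iterative Dynamic Programming (IDP) instead minimizes cost minus $\varepsilon$ times duration, replaces $\varepsilon$ by the ratio of the path found, and repeats. It is an instance of Dinkelbach's method [4]. On an acyclic graph with $m$ arcs, real costs and positive durations, the number of runs is polynomial in $m$ [15], and in fact $O(m^2\log m)$ [19].

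The question left open is whether a better recursion would make the iteration unnecessary. We prove the following for monotone recursions that compute the optimum exactly.

- For any family of $K\ge2$ source–sink paths in an acyclic graph with $m$ arcs, and generic durations, the least size for the normalized score lies between $K/m^2$ and $mK$ (Theorem 5).
- For the journey above, with travel times $1$ and $1+2^n$ at stage $n$, the size is at least $\frac14(4/3)^{N/2}$, while IDP takes $O(N^2)$ operations (Theorem 6).
- For the problem of [18] on a left-to-right HMM without skips, with $L\ge3$ and $N\ge2L$, the direct solution is optimal up to a constant factor (Theorem 8).
- The ordinary assignment problem of order $n$ needs size $\binom n{\lfloor n/2\rfloor}$, and the asymmetric travelling salesman problem needs $\frac1n\binom n{\lfloor n/2\rfloor}$ (Theorem 9).

The closest earlier bounds restrict the operations. Jerrum and Snir [9] proved exponential bounds for assignment and travelling salesman when only $\min$ and $+$ are allowed; see [10] for the resulting theory. Hertrich and Stargalla [8] recently obtained exponential bounds for assignment and directed spanning trees when multiplication by positive constants is also allowed. Theorem 9 admits all monotone operations.

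Two other general methods do not reach the normalized path problem. The bounds of [14, 5] rest on a hard Boolean function, but comparing a normalized score with any fixed threshold takes a single DP run of linear size. The bounds of Hertrich and Loho [7] rest on the size of linear programs, but the normalized problem is a linear program with $m$ inequalities.

Our proof examines a recursion near the cost vectors on which all paths tie. After magnifying a suitable small region, we attach to each cell a linear space that records what the cell depends on. The lower bounds then reduce to linear algebra and counting.

## 2 Notations

Let $|E|=m$, and let $\mathcal P$ be a family of $K\ge1$ nonempty subsets of $E$. We write $\mathbf 1_P$ for the indicator vector of $P$, $\mathbf 1_e$ for a unit vector, $\mathbb R^P$ for the vectors vanishing outside $P$, and $c(P)=\sum_{e\in P}c_e$. Given fixed durations $t_e>0$, the normalized score is

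$$f(c)=\min_{P\in\mathcal P}\frac{c(P)}{t(P)}.\tag{2}$$

Its domain $D$ is any open set containing a multiple of $t$, for example the positive orthant.

Let $\kappa(f)$ be the least $s$ such that, for every $\eta>0$, some monotone recursion of size at most $s$ has output within $\eta$ of $f$ throughout $D$. An exact recursion has size at least $\kappa(f)$. For the positive orthant, this is true even if the recursion is defined and exact only on positive integer vectors. Indeed, evaluating it at $\lceil kc\rceil$ and dividing the output by $k$ gives a recursion of the same size with error at most $1/(k\min_e t_e)$.

We use three linear spaces:

$$U=\operatorname{span}\{\mathbf 1_P:P\in\mathcal P\},\qquad U_0=\{y\in U:t\cdot y=0\},\qquad T=U^\perp+\mathbb Rt.$$

The space $T$ consists of the cost vectors for which all the ratios in (2) are equal. On $T$ the function $f$ is linear, with kernel $U^\perp$ and $f(t)=1$. Also $T^\perp=U_0$.

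We call $\mathcal P$ a *family of paths* if $E$ is the arc set of an acyclic graph, with parallel arcs allowed, and every member of $\mathcal P$ is a path from one fixed source to one fixed sink. The other vertices are *inner*. We fix a topological order $\preceq$. For $y\in\mathbb R^E$ and an inner vertex $v$, let $\partial y(v)$ be the sum of $y$ over the arcs leaving $v$ minus its sum over the arcs entering $v$. Then $\partial y=0$ for $y\in U$.

For $P,P'\in\mathcal P$ and $x\in\mathbb R^E$, put

$$z_{P,P'}(x)=x(P')\mathbf 1_P-x(P)\mathbf 1_{P'}.$$

We call $t$ *generic* if:

1. the numbers $t(P)$ are pairwise distinct;
2. every list of at most $m$ vectors $z_{P,P'}(x)$ that is linearly independent for some $x$ is linearly independent for $x=t$.

Multiply together the differences $x(P)-x(P')$ for $P\ne P'$ and one nonzero maximal minor for each list in condition 2. The product is a nonzero integer polynomial of degree at most $K^2+m^2K^{2m}$ that vanishes at every nongeneric $t$. Hence almost all durations are generic. Since $K\le2^m$, the Schwartz–Zippel lemma [16] also shows that, for $m\ge2$, independent uniform integers in $[1,2^{4m^2}]$ are generic with probability at least $1-2^{-m^2}$.

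Finally, let $M$ be the left-to-right HMM with states $1,\dots,L$, self-loops, no skips, and fixed finite transition costs. An *alignment* with $X=(x_1,\dots,x_N)$ consists of indices $1\le b\le b'\le N$ and states $q_b,\dots,q_{b'}$, where $q_b=1$, $q_{b'}=L$ and $q_{n+1}-q_n\in\{0,1\}$. The inputs $c(n,q)$ are the negative log probabilities of state $q$ at observation $x_n$. The score of [18] is

$$S(M|X)=\min_{\text{alignments}}\frac{\sum_{n=b}^{b'}c(n,q_n)+\text{transition costs}}{b'-b+1}.\tag{3}$$

We define $\kappa(S)$ as above, on the domain where all inputs exceed an arbitrary fixed constant $c_0$.

## 3 Non-Iterative Dynamic Programming

The *wiring* of a recursion is the list of its cells and their arguments, without the functions they compute. The first lemma replaces these functions by linear spaces. Its essential feature is that the space attached to a cell does not depend on $P$.

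**Lemma 1** *There exist a wiring of size at most $\kappa(f)$, a linear space $W_g$ with $U_0\subseteq W_g\subseteq\mathbb R^E$ for each cell $g$, and for each $P\in\mathcal P$ a set of cells called active for $P$, such that:*

*(a) the input $e$ is active for $P$ exactly when $e\in P$, and $W_e=U_0+\mathbb R\mathbf 1_e$;*

*(b) the output is active for every $P$, and its space is $U$;*

*(c) if a non-input cell $g$ is active for $P$, then $W_g\subseteq U_0+\sum_uW_u$, where $u$ ranges over the arguments of $g$ that are active for $P$.*

**Proof.** By (1) and induction, every cell of a recursion is nondecreasing in $c$. For $c\in T$, define the box

$$B(c,R)=\{x\in T:\ c-Rt\le x\le c+Rt\}.$$

Choose $\rho$ and $r>0$ such that $D$ contains every vector between $(\rho-3r)t$ and $(\rho+3r)t$. For $x\in B(\rho t,r)$, obtain $x^P$ by adding $2rt_e$ to each coordinate $e\notin P$. This leaves the ratio of $P$ unchanged and lowers no other ratio, so

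$$f(x^P)=f(x).\tag{4}$$

Let $H=(m+\kappa(f))K$. For each integer $k\ge2$, take a recursion of size at most $\kappa(f)$ with error at most $\eta_k=rk^{-2H-2}$. It has at most $H$ pairs $(g,P)$.

*Choosing a box.* On a box $B(c,R)\subseteq B(\rho t,r)$, with $\delta=R/k^2$, call the pair $(g,P)$

- *loose* if $g(x)\le g(y^P)$ for all $x,y\in B(c,R)$;
- *tight* if $g(x^P)\le g(x+2\delta t)$ for all $x\in B(c,R/2)$.

Start with $B(\rho t,r)$. If some pair is neither loose nor tight, choose $x\in B(c,R/2)$ with $g(x+2\delta t)<g(x^P)$, and pass to the box $B(x+\delta t,\delta)\subseteq B(c,R)$. Any $x',y$ in the new box satisfy

$$g(x')\le g(x+2\delta t)<g(x^P)\le g(y^P).$$

Thus the pair has become loose, and pairs that were loose remain so. After at most $H$ steps we reach a box $B(c_k,R_k)$ on which every pair is loose or tight. Moreover $R_k\ge rk^{-2H}$, so $\eta_k\le R_k/k^2$.

Declare $g$ active for $P$ when $(g,P)$ is not loose. There are finitely many wirings and finitely many choices of active pairs. We restrict $k$ to an infinite sequence along which both are constant.

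If $e\notin P$, the added amount $2rt_e$ makes $(e,P)$ loose. If $e\in P$, the points $x=c_k+R_kt$ and $y=c_k$ show that it is not loose. The same points show that the output is active, by (4) and $R_k>2\eta_k$.

*Defining the spaces.* In the $k$-th recursion put

$$g_k(x)=g\bigl(c_k+(R_k/k)x\bigr).$$

For each fixed $x\in T$ this is defined when $k$ is large. Let $Z_g$ be the set of $v\in T$ such that, for every $x\in T$, $\alpha\in\mathbb R$ and $\theta>0$,

$$g_k(x)\le g_k(x+\alpha v+\theta t)\quad\text{for all sufficiently large }k.\tag{5}$$

This set contains $0$ and is closed under scalar multiplication. Applying (5) twice, with $\theta/2$ each time, shows that it is closed under addition. Define $W_g=Z_g^\perp$ in $\mathbb R^E$. It contains $T^\perp=U_0$.

For the input $e$, inequality (5) says $\alpha v_e+\theta t_e\ge0$. Thus $Z_e=\{v\in T:v_e=0\}$, which gives (a). For the output, the right side of (5) minus the left side equals

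$$(R_k/k)\bigl(\alpha f(v)+\theta+O(1/k)\bigr).$$

Thus $Z_g=\{v\in T:f(v)=0\}=U^\perp$, which gives (b).

For (c), let $v\in T$ belong to $Z_u$ for every active argument $u$ of $g$. It suffices to prove $v\in Z_g$. Fix $x,\alpha,\theta$, and put

$$p=c_k+(R_k/k)x,\qquad y=c_k+(R_k/k)(x+\alpha v+\theta t/2).$$

For large $k$, both points lie in $B(c_k,R_k/2)$, and each active argument satisfies $u(p)\le u(y)\le u(y^P)$. Each other argument satisfies $u(p)\le u(y^P)$ because it is loose. By (1), and then by the tightness of $(g,P)$,

$$g_k(x)=g(p)\le g(y^P)\le g_k\bigl(x+\alpha v+(\theta/2+2/k)t\bigr).$$

This implies (5) once $2/k\le\theta/2$. □

By induction, (a) and (c) give

$$W_g\subseteq U_0+\mathbb R^P\quad\text{whenever } g\text{ is active for }P.\tag{6}$$

We next associate a linear functional with each path. These functionals will agree at the inputs and differ at the output.

**Proposition 2** *For a family of paths, there is a linear map $w\mapsto a_w$ from $\mathbb R^E$ to itself such that the functionals $\sigma_P(w)=a_w(P)/t(P)$ satisfy:*

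*(i) $\sigma_P(w)=(t\cdot w)/t(P)$ for $w\in U$, so in particular $\sigma_P$ vanishes on $U_0$;*

*(ii) for $e\in P$, the value $\sigma_P(\mathbf 1_e)$ is $1$ if $e$ leaves the source, and $0$ otherwise.*

**Proof.** Let $\psi_w(e)$ be the sum of $\partial w(v)$ over the inner vertices $v\preceq\operatorname{tail}(e)$. Let $\nu_e$ be $1$ if $e$ leaves the source and $0$ otherwise. Define

$$(a_w)_e=(t\cdot w)\nu_e-t_e\psi_w(e),\qquad\text{so that}\qquad a_w(P)=t\cdot w-\sum_{e\in P}t_e\psi_w(e).$$

For $w\in U$ we have $\psi_w=0$, which proves (i).

Now let $w=\mathbf 1_e$ with $e\in P$. If $e$ does not leave the source, then $\psi_w$ is $1$ on $e$ and $0$ on the rest of $P$, so $a_w(P)=0$. If $e$ leaves the source, then $\psi_w$ is $0$ on $e$ and $-1$ on the rest of $P$, so $a_w(P)=t(P)$. □

**Lemma 3** *Let $\mathcal P$ be a family of paths with pairwise distinct durations, and let $h,\ell\ge1$. Suppose that, for every $a\in\mathbb R^E$, the function $P\mapsto a(P)/t(P)$ takes at most $\ell$ values more than $h$ times. Then*

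$$\kappa(f)\ge\frac K{h(\ell+1)^2}.$$

**Proof.** Apply Lemma 1. If $g$ is active for $P$, call the restriction of $\sigma_P$ to $W_g$ the *signature* of $P$ at $g$. Call a signature at $g$ *common* if $g$ is an input, or if more than $h$ paths have that signature at $g$.

Each cell has at most $\ell$ common signatures. An input has at most one, by (a) and Proposition 2. For any other cell, choose $w\in W_g$ on which its finitely many distinct signatures take distinct values, and apply the hypothesis to $a_w$.

At the output all signatures are different, by (b) and (i), so none is common. For each $P$ we may therefore take the first active cell $g$ at which its signature is not common. This cell is not an input. Record $g$ and, for each argument of $g$, either that it is inactive or which common signature $P$ has there. There are at most $\kappa(f)(\ell+1)^2$ records.

By (c), and because $\sigma_P$ is linear and vanishes on $U_0$, the record determines the signature of $P$ at $g$. That signature is not common, so at most $h$ paths share a record. □

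The next lemma can be deduced from Lovász's theorem on intersecting flats with a generic hyperplane [12]. We give a direct proof.

**Lemma 4** *If $t$ is generic, then for every $a\in\mathbb R^E$ the function $P\mapsto a(P)/t(P)$ takes at most $m-1$ values more than once.*

**Proof.** Suppose there are $m$ distinct values $\tau_j$, each taken at two different members $P_j,P_j'$. Write $z_j=z_{P_j,P_j'}$. Substituting $a(P_j)=\tau_jt(P_j)$ and $a(P_j')=\tau_jt(P_j')$ gives

$$a\cdot z_j(x)=-\tau_j\;x\cdot z_j(t)\qquad\text{for all }x.\tag{7}$$

The $m$ vectors $z_j(t)$ are nonzero and orthogonal to $t$, so they are dependent. Renumber them so that $z_1(t),\dots,z_p(t)$ is a minimal dependent list. By genericity, $z_1(x),\dots,z_p(x)$ are dependent for every $x$. The first $p-1$ remain independent near $t$. Hence, near $t$,

$$z_p(x)=\sum_{j<p}\gamma_j(x)z_j(x)\tag{8}$$

with continuous coefficients $\gamma_j$.

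Take the inner product of (8) with $a$, use (7), and put $x=t+\delta v$. Since $t\cdot z_j(t)=0$, we may divide by $\delta$ and let $\delta\to0$. As $v$ is arbitrary, we obtain

$$\tau_pz_p(t)=\sum_{j<p}\gamma_j(t)\tau_jz_j(t).$$

Comparison with (8) at $x=t$ gives $\gamma_j(t)(\tau_j-\tau_p)=0$ for all $j<p$. Thus every $\gamma_j(t)$ vanishes and $z_p(t)=0$, a contradiction. □

**Theorem 5** *For every family of $K\ge2$ paths in an acyclic graph with $m$ arcs, and all generic positive durations,*

$$\frac K{m^2}\le\kappa(f)\le mK.$$

*The upper bound holds with an exact recursion.*

**Proof.** By Lemma 4, we may apply Lemma 3 with $h=1$ and $\ell=m-1$. For the upper bound, process the paths one at a time. At most $m-1$ additions give $c(P)$, and one more cell takes the minimum of $c(P)/t(P)$ and the best earlier ratio. □

For example, a fully connected HMM with zero transition costs, matched to all $N$ observations, is a chain of $N$ stages with $L$ parallel arcs in each. With generic durations $t(n,q)$, normalization raises the least size from $O(LN)$ to at least $L^N/(LN)^2$.

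If cells may have $d$ arguments instead of two, Lemma 1 is unchanged and the same proof gives $K/m^d$.

Genericity is not needed for an exponential gap. The injectivity argument in the next proof comes from the study of subset sums through uniquely decodable code pairs [1].

**Theorem 6** *Let $\mathcal P$ consist of all paths through a chain of $N$ stages, where stage $n$ has two parallel arcs with durations $1$ and $1+2^n$. Then*

$$\kappa(f)\ge\tfrac14(4/3)^{N/2},$$

*whereas IDP computes $f$ exactly in at most $N+3$ runs of $O(N)$ operations each.*

**Proof.** The $2^N$ paths have distinct durations. Fix $a\in\mathbb R^E$, and let $\mathcal A$ and $\mathcal B$ be the sets of paths on which $a(P)/t(P)$ takes two different values $\tau$ and $\tau'$. For $P\in\mathcal A$ and $Q\in\mathcal B$,

$$(a-\tau't)\cdot(\mathbf 1_P+\mathbf 1_Q)=(\tau-\tau')\,t(P).$$

Thus $\mathbf 1_P+\mathbf 1_Q$ determines $P$, and then $Q$. There are at most $3^N$ such sums, so $|\mathcal A||\mathcal B|\le3^N$. Lemma 3 therefore applies with $h=3^{N/2}$ and $\ell=1$.

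In IDP, break ties in favour of the shorter duration. The longer arc of a stage is then chosen exactly when $\varepsilon$ exceeds a threshold determined by that stage. From the second run onward $\varepsilon$ does not increase, so the chosen path changes at most $N$ more times. The iteration stops when the path repeats. □

We now return to unit durations, for which we need a different count. Let $\Gamma(C,R)$ be the grid with vertices $(i,q)$, where $1\le i\le C$ and $1\le q\le R$, and with arcs directed to the right and upward. Add an entry arc from the source to each $(i,1)$, and an exit arc from each $(i,R)$ to the sink. The exit arcs have one common positive duration, and all other arcs have duration $2$.

**Lemma 7** *For the family of all source–sink paths in $\Gamma(C,R)$, we have $\kappa(f)\ge RC(C-1)/128$.*

**Proof.** For $i<j$, let $P(i,q,j)$ be the path with these three nonempty parts:

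1. it enters column $i$ and climbs to row $q$;
2. it follows row $q$ to column $j$;
3. it climbs column $j$ and exits.

There are $RC(C-1)/2$ such paths. Apply Lemma 1, and let $P$ be one of them.

A vector $y\in\mathbb R^P$ with $\partial y=0$ is a multiple of $\mathbf 1_P$, so $\mathbb R^P\cap U_0=\{0\}$. If $g$ is active for $P$, then by (6) each $w\in W_g$ is congruent modulo $U_0$ to a unique $y_P(w)\in\mathbb R^P$. This vector depends linearly on $w$. Say that $g$ *meets* a part of $P$ if some $y_P(w)$, $w\in W_g$, is nonzero on that part. Otherwise $g$ *misses* the part.

An active input meets one part, and the output meets all three. By (c), every part met by an active non-input cell is met by one of its active arguments. Let $g$ be the first active cell that meets all three parts. For each part $p$, choose an active argument $u_p$ that meets it, and another part $k_p$ that $u_p$ misses. Record $g$ and these choices. There are at most $64$ records per cell, so it suffices to show that the record determines $P$.

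Suppose $P=P(i,q,j)$ and $P'=P(i',q',j')$ have the same record. A vector space is not the union of two proper subspaces. For each $p$ we can therefore choose $w\in W_{u_p}$ such that $y=y_P(w)$ and $y'=y_{P'}(w)$ are both nonzero on part $p$ of their respective paths. Both vanish on part $k_p$. Since $y-y'\in U_0$,

$$\partial y=\partial y',\qquad t\cdot y=t\cdot y'.\tag{9}$$

*Take $p=2$.* If $k_2=1$, the first vertex at which $\partial y\ne0$ lies in row $q$. If $k_2=3$, the last such vertex lies in row $q$. The same holds for $y'$ and row $q'$, so (9) gives $q=q'$.

*Take $p=1$.* Suppose $i\ne i'$, say $i<i'$. The path $P'$ avoids column $i$, so $\partial y=\partial y'=0$ there. Hence $y$ has a single value $\gamma\ne0$ on part 1 of $P$ and on the first arc of part 2. This forces $k_1=3$.

It follows that $y-y'$ is supported on row $q$ and the first parts of the two paths. It is conserved at every inner vertex and vanishes on the exit arcs, so it is a circulation. These arcs contain exactly one undirected cycle, formed by the two routes from the source to $(i',q)$. Thus $y-y'$ is $\gamma$ times the difference of these routes. We get $t\cdot(y-y')=2\gamma(i'-i)\ne0$, contrary to (9). Hence $i=i'$.

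*Take $p=3$.* Reverse all arcs and repeat the preceding argument. Since the exit arcs have equal durations, it gives $j=j'$. □

**Theorem 8** *For the left-to-right HMM of Section 2, with $L\ge3$ and $N\ge2L$,*

$$\kappa(S)\ge2^{-14}LN^2,$$

*and an exact monotone recursion of size $O(LN^2)$ exists.*

**Proof.** For the upper bound, fill one ordinary DP table for each starting index $b$. Divide its final-state entries by the segment lengths, and take the minimum of all results.

For the lower bound, place the node $(n,q)$ in row $q$ and column $n-q+1$. A self-loop moves one step right, and a change of state moves one step up. The alignments are the resulting staircases from row $1$ to row $L$ within columns $1,\dots,N-L+1$. Put

$$R=\lfloor(L-1)/2\rfloor,\qquad C=\lceil(N-L+1)/2\rceil.$$

Keep the columns $1,3,\dots,2C-1$, and keep the rows $2,4,\dots,2R$ between the first and last of these columns. The alignments that use only kept nodes correspond exactly to the source–sink paths of $\Gamma(C,R)$, whose inner vertices are the crossings of the kept rows and columns.

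Assign each crossing on an alignment to the arc by which it is entered. Every arc then accounts for two observations, except the exit arcs, which account for $L-2R\in\{1,2\}$. These are the durations $t$ of Lemma 7.

Each arc contains a node that belongs to no other arc. Choose one as its representative, and fix the costs of all other kept nodes at $c_0+1$. The total cost of an arc, including transitions, is the cost of its representative plus a constant. Let the vector of arc costs range over a bounded open neighbourhood of $\rho t$, with $\rho$ so large that all representative costs exceed $c_0$. Fix the costs of the discarded nodes so high that no alignment through them is optimal. Then (3) equals the score $f$ of $\Gamma(C,R)$.

This substitution increases neither the size nor the error of a recursion. In (1), a constant argument can be dropped, and a shifted input can be replaced by the input itself. Lemma 7 now gives $\kappa(S)\ge RC(C-1)/128$. The claim follows from $R\ge L/4$ and $C\ge\max(2,N/4)$. □

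When all members of $\mathcal P$ have the same duration, (2) is an ordinary minimization problem up to a constant factor. Lemma 1 then allows a decomposition count in the manner of [9], for arbitrary monotone operations.

**Theorem 9** *Let $n\ge2$, let $E=\{1,\dots,n\}^2$ with all durations $1$, and let $\mathcal P$ be a nonempty set of permutations, each viewed as a set of $n$ pairs. Then*

$$\kappa(f)\ge\frac{|\mathcal P|}{\lfloor n/2\rfloor!\,\lceil n/2\rceil!}.$$

*In particular, an exact monotone recursion has size at least $\binom n{\lfloor n/2\rfloor}$ for the assignment problem, and at least $\frac1n\binom n{\lfloor n/2\rfloor}$ for the asymmetric travelling salesman problem.*

**Proof.** Regard vectors as matrices. All row and column sums of a matrix in $U$ are equal, so those of a matrix in $U_0$ are zero. Let $I_g$ be the set of rows in which some $w\in W_g$ has nonzero sum, and define $J_g$ likewise for columns. By (6), if $g$ is active for $P$, then $P$ maps $I_g$ onto $J_g$.

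We have $|I_g|=1$ at an input and $|I_g|=n$ at the output. Assign to $P$ the first active cell $g$ with $|I_g|>n/2$. By (c), it has two active arguments $u,v$, with

$$I_g\subseteq I_u\cup I_v,\qquad |I_u|\le n/2,\qquad |I_v|\le n/2.$$

Membership in $I_u$ and $I_v$ splits the rows into four classes, of sizes $n_1,\dots,n_4\le n/2$. The permutation $P$ maps each class onto the corresponding class of columns defined by $J_u$ and $J_v$. These classes depend only on $g$. Hence the number of permutations assigned to $g$ is at most

$$n_1!\,n_2!\,n_3!\,n_4!\le\lfloor n/2\rfloor!\,\lceil n/2\rceil!,$$

by the logarithmic convexity of the factorial. There are $n!$ assignments and $(n-1)!$ tours. □

The recursions over subsets have size $O(n2^n)$ for assignment and $O(n^22^n)$ for tours [6]. They are therefore optimal among all exact monotone recursions, up to polynomial factors.

## 4 Conclusions

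With generic durations, no exact monotone recursion for a normalized path score improves on enumeration by more than a polynomial factor, whatever the acyclic graph. IDP avoids this bound by subtracting a multiple of a previously computed score from the costs, which is not a monotone step. For the left-to-right HMM without skips, with $L\ge3$ and $N\ge2L$, the $O(LN^2)$ method that IDP was designed to replace is optimal among monotone recursions.

The bounds have three limits.

- They concern fixed tables and do not cover algorithms that branch on the data. For fixed $L$, the algorithm of [3] for minimum ratio cycles in graphs of bounded treewidth computes (3) in $N(\log N)^{O(1)}$ operations.
- They hold for exact computation and for errors below a positive threshold that depends on the instance. Coarse approximation is cheap: for all paths of a graph and a bounded range of scores, $O(1/\eta)$ threshold tests of size $O(m)$ each give error $\eta$.
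- The exponential bounds require many different path durations. If the arc durations are integers and no path lasts longer than $\Delta$, a table indexed by vertex and duration handles all paths of the graph with $O(m\Delta)$ cells.

## References

[1] P. Austrin, P. Kaski, M. Koivisto and J. Nederlof. Dense Subset Sum may be the hardest. *Proceedings of STACS*, 2016.

[2] R. Bellman. *Dynamic Programming*. Princeton University Press, 1957.

[3] K. Bringmann, T.D. Hansen and S. Krinninger. Improved algorithms for computing the cycle of minimum cost-to-time ratio in directed graphs. *Proceedings of ICALP*, 2017. arXiv:1704.08122.

[4] W. Dinkelbach. On nonlinear fractional programming. *Management Science*, 13:492–498, 1967.

[5] A. Haken and S.A. Cook. An exponential lower bound for the size of monotone real circuits. *Journal of Computer and System Sciences*, 58:326–335, 1999.

[6] M. Held and R.M. Karp. A dynamic programming approach to sequencing problems. *Journal of SIAM*, 10:196–210, 1962.

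[7] C. Hertrich and G. Loho. Neural networks and (virtual) extended formulations. arXiv:2411.03006, 2024.

[8] C. Hertrich and M. Stargalla. Tropical circuits with scalar multiplication gates. arXiv:2607.11540, 2026.

[9] M. Jerrum and M. Snir. Some exact complexity results for straight-line computations over semirings. *Journal of the ACM*, 29:874–897, 1982.

[10] S. Jukna. *Tropical Circuit Complexity: Limits of Pure Dynamic Programming*. Springer, 2023.

[11] R.M. Karp and M. Held. Finite-state processes and dynamic programming. *SIAM Journal on Applied Mathematics*, 15:693–718, 1967.

[12] L. Lovász. Flats in matroids and geometric graphs. In *Combinatorial Surveys*, 45–86. Academic Press, 1977.

[13] L.G. Mitten. Composition principles for synthesis of optimal multistage processes. *Operations Research*, 12:610–619, 1964.

[14] P. Pudlák. Lower bounds for resolution and cutting plane proofs and monotone computations. *Journal of Symbolic Logic*, 62:981–998, 1997.

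[15] T. Radzik. Newton's method for fractional combinatorial optimization. *Proceedings of FOCS*, 659–669, 1992.

[16] J.T. Schwartz. Fast probabilistic algorithms for verification of polynomial identities. *Journal of the ACM*, 27:701–717, 1980.

[17] M.C. Silaghi. Iterative segmentation in keyword spotting: relation to fractional programming. Technical Report CS-2005-13, Florida Institute of Technology, 2005.

[18] M.C. Silaghi and V. Berinde. Iterative Dynamic Programming – a new solution for optimization problems. *Bul. Ştiinţ. Univ. Baia Mare, Ser. B, Matematică-Informatică*, 15(1–2):117–126, 1999.

[19] Q. Wang, X. Yang and J. Zhang. A class of inverse dominant problems under weighted $l_\infty$ norm and an improved complexity bound for Radzik's algorithm. *Journal of Global Optimization*, 34:551–567, 2006.
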